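# Graph Reconstruction from Subexponentially Many Random Subgraphs: Dichotomies for Edge-Stable and H-Free Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A *trace* of an $n$-vertex graph is the unlabeled subgraph induced by keeping each vertex independently with a fixed probability $p\in(0,1)$. McGregor and Sengupta showed that reconstruction can require $\exp(\Omega(n))$ traces, even for unions of cycles. We ask which hereditary classes of graphs escape this bound, and we answer the question for two large families of classes.

- For hereditary classes that exclude a half-graph, which include all those of bounded degeneracy, we prove a gap theorem. If the class has bounded shrub-depth, then each member is determined by its multiset of induced subgraphs on $O(\sqrt n)$ vertices, and $\exp(O(\sqrt n\log n))$ traces suffice. Otherwise, subgraphs on $\Omega(n)$ vertices and $\exp(\Omega(n))$ traces are necessary.- Graphs with no induced copy of a fixed graph $H$ can be reconstructed from $\exp(o(n))$ traces if and only if $H$ is an induced subgraph of the four-vertex path. The main step is that every cograph is determined by its induced subgraphs on $O(n^{1-c})$ vertices, for an absolute constant $c>0$.

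Neither upper bound can be made quasipolynomial: star forests require $\exp(\Omega(n^{1/10}))$ traces and cographs require $\exp(\Omega(\sqrt n))$.

**Keywords and phrases** graph reconstruction, sample complexity, $k$-deck, shrub-depth, cographs

## 1 Introduction

We want to identify an unknown $n$-vertex graph $G$, up to isomorphism, from one of two kinds of data:

- **Traces:** independent samples of the unlabeled graph $G[U]$, where $U$ contains each vertex independently with probability $p$. This is the *unordered model* of McGregor and Sengupta [15].
- **The $k$-deck:** the multiset of the $\binom nk$ unlabeled induced subgraphs on $k$ vertices.

Throughout, $n$ and $p$ are known and $p\in(0,1)$ is constant. Reconstruction must succeed with probability at least $2/3$, and we do not bound the running time. A graph is *determined by its $k$-deck* if no other $n$-vertex graph has that $k$-deck. A class is *hereditary* if it is closed under taking induced subgraphs.

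**Reconstruction from Traces.** McGregor and Sengupta [15] proved that $O(\log n)$ traces suffice for almost all graphs, and that $O(n)$ suffice for graphs of maximum degree one. However, telling one long cycle from two shorter ones takes $\exp(\Omega(n))$ traces. They also showed that all graphs of bounded degeneracy have subexponential sample complexity if the traces preserve a fixed vertex order. This leaves open which structural restrictions help when there is no order. Gandikota, Grootveld and Yang [6] recently recovered the degree sequence from $\exp(\tilde O(n^{1/3}))$ traces. For binary strings, quasipolynomially many traces are now known to suffice [3].

**Reconstruction from $k$-Decks.** Kelly's conjecture says that, for each $\ell$, all sufficiently large graphs are determined by their $(n-\ell)$-decks; see [9] and the survey [10]. Subgraphs of linear size are necessary in general [16], and already for maximum degree two [18]. Smaller subgraphs are known to suffice in special cases, such as graphs with small components and complete multipartite graphs [10, 18]. Groenland, Johnston, Scott and Tan [8] showed that the $\sqrt{2n\log(2n)}$-deck determines the degree sequence, and $k=O(\sqrt n)$ suffices for strings [11]. We know of no earlier sublinear bound for all cographs, or for all graphs without a path of a given length.

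**Half-Graphs and Shrub-Depth.** A *half-graph of order $t$* in $G$ consists of distinct vertices $a_1,\dots,a_t,b_1,\dots,b_t$ such that $a_i$ is adjacent to $b_j$ exactly when $i\le j$. A class is *edge-stable* if its half-graphs have bounded order. Every class that excludes some $K_{t,t}$ as a subgraph is edge-stable.

A class has *bounded shrub-depth* [7] if its graphs are described by labeled trees of bounded depth (Definition 6). Examples are graphs with no long path, their complements, and disjoint unions of cliques. Mählmann [14] determined the induced subgraphs that obstruct bounded shrub-depth, and we use his theorem for our exponential lower bound.

### 1.1 Our Results

1. **Edge-Stable Classes:** Every edge-stable hereditary class satisfies exactly one of the following (Theorem 13).
   - It has bounded shrub-depth. Each member is determined by its $O(\sqrt n)$-deck and can be reconstructed from $\exp(O(\sqrt n\log n))$ traces.
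   - For every large $n$, it contains two non-isomorphic $n$-vertex graphs that have the same $\Omega(n)$-deck and take $\exp(\Omega(n))$ traces to distinguish.

   The constants depend on the class and on $p$, but the exponent $1/2$ does not. For subgraph-closed classes, and for hereditary classes that exclude some $K_{t,t}$ as a subgraph, the first case holds exactly when the class omits some path (Corollary 14). So in these classes, long paths are the only cause of exponential sample complexity.

2. **One Forbidden Induced Subgraph:** A *cograph* is a graph with no induced four-vertex path $P_4$. Every cograph is determined by its $O(n^{1-c})$-deck and can be reconstructed from $\exp(O(n^{1-c}))$ traces, where $c=10^{-6}$ (Theorem 17). Consequently, $H$-free graphs have subexponential sample complexity exactly when $H$ is an induced subgraph of $P_4$ (Corollary 18).

3. **Stretched-Exponential Lower Bounds:** Star forests require $\exp(\Omega(n^{1/10}))$ traces, and cographs require $\exp(\Omega(\sqrt n))$ traces (Theorems 15 and 16).

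The upper bounds identify a graph among all $n$-vertex graphs, with no promise that it lies in the class. In particular, they prove Kelly's conjecture for cographs and for every class of bounded shrub-depth, with $\ell=n-o(n)$.

## 2 Statistics and an Elimination Game

Our high-level approach is as follows.

1. We prove more than that two graphs can be told apart. We show that small subgraph counts can realize *every* function on a family of graphs, at a cost governed by the size of the family.
2. We decompose each graph into simpler pieces and separate the resulting multisets of pieces. If every piece occurs with many different multiplicities, then there are few distinct pieces, so they are cheap to recognize. This trade-off keeps the exponent $1/2$ from growing with the depth of the recursion.

In Sections 2 and 3, vertices may carry colors from a finite palette. Isomorphisms and embeddings preserve colors, and embeddings are induced. A *family* is a finite set of pairwise non-isomorphic graphs. Its *total size* is the sum of their numbers of vertices.

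► **Definition 1 (Statistics).** *The* type *of a tuple of vertices records its equalities, colors and adjacencies. A* statistic of order $k$ *is a real linear combination of functions that count the tuples of a given type and of length at most $k$.*

Constants have order $0$, and orders add under multiplication. For $k\le n$, the $k$-deck determines all smaller decks [9]. Hence two $n$-vertex graphs have the same $k$-deck exactly when all statistics of order $k$ agree on them. For $k>n$, we take the $k$-deck to mean the $n$-deck.

► **Lemma 2.** *The $k$-deck can be recovered from $(n/p)^{O(k)}$ traces.*

**Proof.** Suppose a $k$-vertex graph has $N$ induced copies in $G$. Its number of copies in a trace lies in $[0,n^k]$ and has mean $p^kN$. Apply Hoeffding's inequality and a union bound over the at most $2^{k^2}$ such graphs, and round. ◀

A linear space of functions *interpolates* a finite set $X$ if every function $X\to\mathbb R$ is the restriction of one of its members. A function *isolates* a member of $X$ if it is nonzero there and zero on the rest of $X$.

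► **Lemma 3.** *Suppose that, for every nonempty $X'\subseteq X$, some function in the space isolates a member of $X'$. Then the space interpolates $X$.*

**Proof.** Otherwise some nonzero vector in $\mathbb R^X$ is orthogonal to the space. Taking $X'$ to be its support gives a contradiction. ◀

We now describe a one-player game. A position is a set of distinct finite multisets of *pieces*, where each piece has a positive size. A piece is *active* if its multiplicity is not the same in all the multisets.

A move chooses an active piece and one value of its multiplicity, and discards the multisets with that value. The move costs $\sqrt W$, where $W$ is the sum of the sizes of the distinct active pieces. The game is won when one multiset remains. Repeatedly passing to a small subfamily is familiar from the partial identification method of Wigderson and Yehudayoff [19].

► **Lemma 4.**

1. *If the multisets have total size at most $M$, counted with multiplicity, then the game can be won at cost at most $5\sqrt M$.*
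2. *If there are $r$ multisets, each consisting of $d$ pieces of size one, then the game can be won at cost at most $d^{1-\beta}\sqrt r$, where $\beta=10^{-5}$.*

**Proof.** For the first part, choose an active piece whose multiplicity takes the fewest values, say $v\ge2$. Every active piece takes at least $v$ values, so it occurs at least $v(v-1)/2$ times in all. Hence $W\le 2M/(v(v-1))$.

In $v-1$ moves, of total cost at most $\sqrt{2M}$, we keep only the value whose multisets have the least total size. This at least halves $M$. Repeating, we pay at most $\sqrt{2M}/(1-2^{-1/2})<5\sqrt M$.

For the second part, let $\theta_1=1$ and $\theta_d=\sqrt{d^2-1/2}$ for $d\ge2$. We show by induction on $d$ that cost $\theta_d\sqrt r$ suffices. Assume $r\ge2$. If some piece lies in every multiset, then removing one copy from each leaves the game unchanged and lowers $d$.

Otherwise every piece that occurs is active. Choose one that lies in the fewest multisets, say $r'$ of them. Then $1\le r'\le r-1$ and $Wr'\le rd$. Discard the multisets that lack this piece. If $r'=1$, we have won at cost at most $\sqrt{rd}\le\theta_d\sqrt r$. If $r'\ge2$, then $r\ge3$ and $d\ge2$, and by induction the total cost is at most
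$$\sqrt{rd/r'}+\theta_{d-1}\sqrt{r'}.$$
We bound this by Cauchy–Schwarz.

- For $d=2$, convexity on $[2,r-1]$ gives $r/r'+r'\le7r/6$. The cost is at most $\sqrt{3\cdot7r/6}=\theta_2\sqrt r$.
- For $d\ge3$, we have $r'(r-r')\ge r-1\ge2r/3$, so $r/r'\le\frac32(r-r')$. The cost is at most $\sqrt{(\frac32d+\theta_{d-1}^2)r}\le\theta_d\sqrt r$.

Finally, $\theta_d\le d^{1-\beta}$ for $d\le35$. For $d\ge36$, the first part gives $5\sqrt{dr}\le d^{1-\beta}\sqrt r$. ◀

► **Lemma 5.** *Assign a multiset $Y(G)$ to each graph $G$ of a family. Suppose that $r$ distinct multisets occur and that the game on them can be won at cost $\gamma$.*

*Suppose also that, for every set $\mathcal A$ of occurring pieces, of total size $W$, and every $A\in\mathcal A$, there is a function $g$ on pieces such that:*

- *$g(A)=1$, and $g=0$ on $\mathcal A\setminus\{A\}$;*
- *$\sum_{B\in Y(G)}g(B)$ agrees on the family with a statistic of order $\alpha\sqrt W+e$.*

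*Then some polynomial in these statistics has order $\alpha\gamma+er$ and, as a function of $Y(G)$, isolates one of the multisets.*

**Proof.** For each move, let $\mathcal A$ be the set of active pieces and let $A$ be the chosen piece. On the current position, the sum equals the multiplicity of $A$ plus a constant, because inactive pieces contribute equally to every multiset. After subtracting a suitable constant, it vanishes on exactly those current multisets that the move discards. Multiply these factors, of which there are at most $r-1$. ◀

## 3 Reconstruction of Graphs of Bounded Shrub-Depth

► **Definition 6 (Models).** *A* model of depth $h$ *for a graph $G$ consists of:*

- *partitions $\mathcal P_0=\{V(G)\},\mathcal P_1,\dots,\mathcal P_h$, each refining the previous one;*
- *a labeling $\lambda:V(G)\to[m]$;*
- *symmetric functions $\rho_0,\dots,\rho_h:[m]^2\to\{0,1\}$.*

*The* level *of two distinct vertices is the largest $i$ for which they share a part of $\mathcal P_i$. Two vertices of level $h$ must have different labels. Two vertices $u,v$ of level $i$ must be adjacent exactly when $\rho_i(\lambda(u),\lambda(v))=1$.*

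*A class has* bounded shrub-depth *if all its graphs have models with one fixed $h$ and $m$.*

In the tree-models of [7], the last partition consists of singletons. Adding one more partition shows that the two definitions of bounded shrub-depth agree.

We use the following fact [7], which follows from Higman's lemma. For fixed $h$, $m$ and palette, the colored graphs that have such a model are *well-quasi-ordered*. In particular, any set of them in which no graph embeds in another is finite.

► **Theorem 7.** *In a class of bounded shrub-depth, every $n$-vertex graph is determined by its $O(\sqrt n)$-deck and can be reconstructed from $\exp(O(\sqrt n\log n))$ traces.*

A statistic cannot see the model, and a graph may have very many models. The main task is therefore to find a decomposition that can be read from a few vertices and that has only boundedly many versions. Decompositions with few versions were used for isomorphism testing in [2, 17]. Here we also need a single bounded pattern *all* of whose embeddings give a valid decomposition.

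### 3.1 Signatures and Flips

From now on, a model also gives each label $a$ a *home level* $\ell(a)\in\{0,\dots,h\}$. All vertices labeled $a$ must lie in one part of $\mathcal P_{\ell(a)}$. The choice $\ell(a)=0$ is always available.

The *weight* of a model is $\sum_{a\in[m]}3^{h-\ell(a)}$. Let $\mathcal M(h,w)$ be the class of graphs with a model of depth $h$ and weight at most $w$. Models restrict to induced subgraphs, keeping the same label set, home levels and functions $\rho_i$. So this class is hereditary.

A model is *rich* if every label $a$ has *witnesses*:

- if $\ell(a)<h$, three vertices labeled $a$ in different parts of $\mathcal P_{\ell(a)+1}$;
- if $\ell(a)=h$, one vertex labeled $a$, which is then unique.

A label without witnesses can be deleted, or replaced by two labels of the next home level. Either change lowers the weight. Thus, for a graph in $\mathcal M(h,w)\setminus\mathcal M(h,w-1)$, every model of depth $h$ and weight at most $w$ is rich.

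In a rich model, the *signature* $s(v)\in\{0,1\}^m$ has $s_a(v)=1$ when $v$ is adjacent to a majority of the witnesses of $a$. It satisfies:

$$\text{if $u\ne v$ have level at most $\ell(\lambda(u))$, then $u,v$ are adjacent exactly when $s_{\lambda(u)}(v)=1$.}\tag{1}$$

To see this, put $a=\lambda(u)$. The claim is immediate if $\ell(a)=h$. Otherwise, the vertices labeled $a$ outside the part of $\mathcal P_{\ell(a)+1}$ containing $v$ all have the same level with $v$. So they are all adjacent to $v$ or all non-adjacent to it, and they include $u$ and at least two witnesses. This also shows that signatures do not depend on the choice of witnesses.

► **Lemma 8.** *Let $G$ be connected with at least two vertices. Fix a rich model of $G$ of depth $h\ge1$ and weight at most $w$. There is a symmetric Boolean function $F$ on pairs of signatures, depending only on $\rho_0$ and $\ell$, with $F(0,\cdot)=0$ and the following property.*

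*Complement the adjacency of every pair $u,v$ with $F(s(u),s(v))=1$. Then every component of the resulting graph contains a vertex of nonzero signature and lies in $\mathcal M(h-1,w')$, where $w'$ depends only on $h$ and $w$.*

**Proof.** The *row* of a label $a$ is the vector $\rho_0(a,\cdot)$. For every nonzero vector $x$ that is the row of a label of home level $0$, fix one such label $a(x)$. Put
$$F(x,y)=\begin{cases}y_{a(x)}&\text{if $a(x)$ is defined,}\\ x_{a(y)}&\text{if $a(y)$ is defined,}\\ 0&\text{otherwise.}\end{cases}$$
The first two cases agree when both apply, since $\rho_0$ is symmetric. Also $F(0,\cdot)=0$.

Call a part of $\mathcal P_1$ *special* if it contains a label of positive home level. There are at most $w$ special parts.

Let $u$ lie in a part that is not special. Every label occurs outside this part, so by (1) the signature $s(u)$ is the row of $\lambda(u)$. Likewise, $s_a(v)=\rho_0(a,\lambda(v))$ for every vertex $v$ and every label $a$ of home level $0$. It follows that $F(s(u),s(v))=\rho_0(\lambda(u),\lambda(v))$ for all $v$. So after complementing, no edge leaves the part of $u$.

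Each component therefore lies in one part of $\mathcal P_1$ or in the union of the special parts. To obtain a model of depth $h-1$, drop $\mathcal P_1$ and label each vertex by its old label, its signature and its special part, if any. The number of labels is bounded in terms of $w$.

Only pairs of vertices with nonzero signatures were changed. A component without such a vertex would thus be all of $G$, so it remains to find one nonzero signature. Take an edge $uv$ of minimum level $i$. By connectivity, all of $G$ lies in one part of $\mathcal P_i$. Richness then forces every home level to be at least $i$, and (1) gives $s(v)\neq0$. ◀

### 3.2 Interpolation: Proof of Theorem 7

Declare some colors of the palette to be *marked*. A statistic is *local* if it is additive over disjoint unions and vanishes on graphs with no marked vertex. For example, the number of embeddings of a connected graph with a marked vertex is local.

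► **Proposition 9.** *For every $h$, $w$ and palette there is a constant $C$ with the following property. Let $\mathcal X\subseteq\mathcal M(h,w)$ be a family of connected graphs, each with a marked vertex, of total size at most $M$. Then the local statistics of order $C\sqrt M$ interpolate $\mathcal X$.*

**Proof.** We use induction on $h$, and for fixed $h$ on $w$, treating all palettes at once. By Lemma 3, it suffices to isolate one member of $\mathcal X$. Below, "bounded" means bounded in terms of $h$, $w$ and the palette.

If $h=0$ or $w=1$, the graphs have at most $w$ vertices. Counting embeddings of a largest member isolates it. If $\mathcal X\subseteq\mathcal M(h,w-1)$, we apply the induction hypothesis. Assume that we are in none of these cases. In the rest of the proof, models have depth $h$ and weight at most $w$.

*Choosing a pattern.* Let $P_0$ be a minimal graph outside $\mathcal M(h,w-1)$ that embeds in a member of $\mathcal X$. It has at least two vertices, and its size is bounded by well-quasi-ordering. It has boundedly many models, and all of them are rich.

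For an embedding $\varphi:P_0\to G$, let $E(G,\varphi)$ be the set of models of $P_0$ obtained by restricting a model of $G$ along $\varphi$. Choose $G_0\in\mathcal X$ and $\varphi_0$ to minimize $|E(G_0,\varphi_0)|$. Identify $P_0$ with its image under $\varphi_0$.

Let $P$ be a minimal induced subgraph of $G_0$ that contains $P_0$, is connected, has a marked vertex, and satisfies $E(P,\varphi_0)=E(G_0,\varphi_0)$. Its size is also bounded. Indeed, give the vertices of $P_0$ private colors. For a fixed $P_0$ and a fixed set $E$, no such minimal graph embeds in another, so there are finitely many.

Now let $\psi:P\to G$ be any embedding into a member of $\mathcal X$. Restriction of models gives $E(G,\psi\varphi_0)\subseteq E(P,\varphi_0)$. By the choice of $G_0$ and $\varphi_0$, equality holds. Fix a model $\tau\in E(P,\varphi_0)$. We have shown that

$$\text{for every $G\in\mathcal X$ and every embedding $\psi:P\to G$, some model of $G$ restricts to $\tau$ along $\psi\varphi_0$.}\tag{2}$$

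*Decomposing.* Fix witnesses for $\tau$, and let $F$ be the function from Lemma 8 for the data $\rho_0,\ell$ of $\tau$. For an arbitrary colored graph $G$ and an embedding $\psi:P\to G$, define $G^\psi$ as follows. Compute signatures from the images of the witnesses, complement pairs according to $F$, and append each vertex's signature to its color. In the new palette, mark the colors with nonzero signature. Note that $G^\psi$ determines $G$.

Let $\mathcal Y$ be the family of all $G^\psi$ with $G\in\mathcal X$. It is nonempty. By (2) and Lemma 8, every component of a member of $\mathcal Y$ has a marked vertex and lies in $\mathcal M(h-1,w')$.

We claim that $\mathcal Y$ has total size $O(M)$. By (2), the signatures in $G^\psi$ are those of some model of $G$. Fix one copy of $P_0$ in $G$. The restriction of any model of $G$ to this copy is rich, so it supplies witnesses and determines all signatures. There are boundedly many such restrictions. Hence each $G$ contributes boundedly many graphs to $\mathcal Y$, proving the claim.

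*Isolating.* View each member of $\mathcal Y$ as the multiset of its components, with the size of a component being its number of vertices. By induction, local statistics of order $O(\sqrt W)$ interpolate any set of these components of total size $W$. Local statistics are additive, so Lemmas 4(1) and 5 apply. They give a polynomial $Q$ in local statistics, of order $O(\sqrt M)$, that isolates one $Y\in\mathcal Y$. Define
$$f(G)=\sum_{\psi:P\to G}Q(G^\psi).$$
On $\mathcal X$, this equals $Q(Y)$ times the number of $\psi$ with $G^\psi\cong Y$. Since $Y$ determines $G$, the function $f$ isolates one member of $\mathcal X$.

The type of a tuple in $G^\psi$ is determined by the type in $G$ of that tuple together with $\psi(P)$. So $f$ is a statistic of order $|P|+O(\sqrt M)$.

It remains to check that $f$ is local. It vanishes on graphs with no marked vertex, because $P$ has one. Since $P$ is connected, $\psi(P)$ lies in one component of $G$. Every other component has all signatures zero, remains a component of $G^\psi$, and contributes nothing to the local statistics in $Q$. Hence $f$ is additive. ◀

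**Proof of Theorem 7.** Let $G$ have a model of depth $h$ with $m$ labels, and let $G'$ have the same $k$-deck.

A minimal graph without such a model has a model with $2m+1$ labels: give one vertex a new label, and split the other labels by adjacency to it. By well-quasi-ordering, there are finitely many such minimal graphs. So $G'$ also has a model of depth $h$ with $m$ labels, once $k$ exceeds a constant.

Mark every vertex, and apply Proposition 9 to the distinct components of $G$ and $G'$. Their total size is at most $2n$. For each of these components, we obtain a statistic of order $O(\sqrt n)$ that equals its multiplicity in both graphs. Thus $G\cong G'$ for a suitable $k=O(\sqrt n)$. Lemma 2 gives the bound on traces. ◀

## 4 Lower Bounds and the Gap Theorem

To *flip* a graph with respect to a partition of its vertices is to complement all adjacencies between some chosen pairs of blocks. A block may be paired with itself.

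Let $tP_t$ be the disjoint union of $t$ paths on $t$ vertices each. We call the paths *rows*, and *layer $j$* consists of their $j$th vertices. A *flipped $tP_t$* is a flip of this graph with respect to its layers. A *flipped half-graph* is a flip of the bipartite half-graph with respect to its two sides.

► **Theorem 10 (Mählmann [14]).** *A hereditary class has bounded shrub-depth if and only if, for some $t$, it contains no flipped half-graph of order $t$ and no flipped $tP_t$.*

The next two lemmas extend the exchange argument of [15, 18] to flipped paths. The first shows that the flips cannot create an accidental isomorphism.

► **Lemma 11.** *Let $G$ be an induced subgraph of a flipped $tP_t$ with at least $13$ vertices in each layer. Then the isomorphism type of $G$ determines that of the corresponding unflipped subgraph.*

**Proof.** For a vertex $u$, let $R(u)$ be the union of the layers of $G$ that are flipped with the layer of $u$. Then $|N(u)\triangle R(u)|\le3$. Hence $R(u)=R(v)$ exactly when $|N(u)\triangle N(v)|\le6$, so $G$ determines this equivalence relation.

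Flipping is symmetric, so $R(u)$ is a union of equivalence classes. Each class has at least $13$ vertices, so $R(u)$ consists of the classes in which $u$ is adjacent to a majority. The unflipped neighborhood of $u$ is $(N(u)\triangle R(u))\setminus\{u\}$. ◀

► **Lemma 12.** *Suppose a hereditary class contains a flipped $tP_t$ for every $t$. For every large $n$, it contains two non-isomorphic $n$-vertex graphs with the same $(\lfloor n/15\rfloor-3)$-deck. Their trace distributions are at total variation distance $\exp(-\Omega(n))$.*

**Proof.** Let $t=\lfloor(n+2)/15\rfloor$, and take a flipped $tP_t$ from the class. Both graphs contain $13$ full rows and the first $n-15t+2\le14$ vertices of another row. They differ in two further rows:

- $G$ contains layers $1,\dots,t$ of the first and layers $2,\dots,t-1$ of the second;
- $G'$ contains layers $1,\dots,t-1$ of the first and layers $2,\dots,t$ of the second.

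Before flipping, $G$ has $14$ components on $t$ vertices and $G'$ has $13$. By Lemma 11, they are not isomorphic.

Call a vertex set *broken* if it misses both of these two rows in some layer $j\in\{2,\dots,t-1\}$. Take the least such $j$, and exchange the two rows in all later layers. This is a size-preserving bijection between the broken sets of $G$ and those of $G'$. It preserves layers and path edges, so corresponding sets induce isomorphic graphs.

Every set of at most $t-3$ vertices is broken, which gives the equality of decks. The vertex set of a trace fails to be broken with probability $(1-(1-p)^2)^{t-2}$, which bounds the total variation distance. ◀

► **Theorem 13 (Gap Theorem).** *Let $\mathcal C$ be an edge-stable hereditary class.*

1. *If $\mathcal C$ has bounded shrub-depth, then its $n$-vertex members are determined by their $O(\sqrt n)$-decks and can be reconstructed from $\exp(O(\sqrt n\log n))$ traces.*
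2. *Otherwise, for every large $n$, two non-isomorphic $n$-vertex members have the same $\Omega(n)$-deck and require $\exp(\Omega(n))$ traces to distinguish.*

**Proof.** The first part is Theorem 7. A flipped half-graph of order $t$ contains a half-graph of order $t-1$, so $\mathcal C$ contains none when $t$ is large. In the second case, Theorem 10 therefore supplies a flipped $tP_t$ for every large $t$, and hence for every $t$. Apply Lemma 12. ◀

► **Corollary 14.** *Let $\mathcal C$ be closed under subgraphs, or be hereditary and exclude some $K_{t,t}$ as a subgraph. If $\mathcal C$ omits some path, then the upper bounds of Theorem 13 hold. Otherwise its lower bounds hold.*

**Proof.** If $\mathcal C$ contains all paths, it contains every $tP_t$, and Lemma 12 applies. If it omits a path, then its members have no long paths even as subgraphs. This is immediate for subgraph-closed classes, and in the $K_{t,t}$-free case it is a theorem of Galvin, Rival and Sands [5]. Such classes have bounded treedepth, and hence bounded shrub-depth [7]. ◀

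We next show that the upper bounds cannot be made quasipolynomial.

► **Theorem 15.** *For every large $n$, there are two $n$-vertex star forests with different degree sequences that require $\exp(\Omega(n^{1/10}))$ traces to distinguish.*

**Proof.** Let $k=\lceil n^{1/10}\rceil$. Choose $R=O(k^2\log k)$ with $2^R>(R+1)^{k^2}$. By the standard pigeonhole argument for the Prouhet–Tarry–Escott problem, two distinct subsets $\{a_1,\dots,a_r\}$ and $\{b_1,\dots,b_r\}$ of $[R]$ have equal power sums for all exponents $0,\dots,k-1$.

Take stars with $N+a_i$ leaves in one forest and stars with $N+b_i$ leaves in the other, where $N\ge R^2$ is chosen below. A trace can be simulated from the multiset of the numbers of surviving leaves. So it suffices to compare the laws of these multisets.

Let $\delta_j$ be the signed measure with generating function $(1-p+px)^N(p(x-1))^j$. Then
$$\mathrm{Bin}(N+a,p)=\sum_j\binom aj\delta_j.$$
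The binomial distribution is unimodal, so the coefficients of $(1-p+px)^b(x-1)$ have $\ell_1$-norm $O(b^{-1/2})$. Splitting $N$ into $j$ nearly equal parts gives $\|\delta_j\|_1\le(C\sqrt{j/N})^j$ for $1\le j\le N$, where $C\ge1$ depends only on $p$.

Expand the product of the $r$ binomial laws, and forget the order of the coordinates. The coefficient belonging to a multiset of indices $j_1,\dots,j_r$ is a symmetric polynomial in the $a_i$ of degree $J=\sum j_i$. For $J<k$, it is the same in both forests. In each forest, the remaining terms have norm at most
$$\sum_{J=k}^{R^2}\binom{R^2}{J}\bigl(C\sqrt{J/N}\bigr)^J\le\sum_{J\ge k}\left(\frac{eCR^2}{\sqrt{JN}}\right)^J.$$
For $N=\lceil(2eC)^2R^4/k\rceil$, this is at most $2^{1-k}$. The forests have the same number of vertices, which is $O(k^9\log^5k)=o(n)$. Pad both with isolated vertices. ◀

In particular, the sample complexity of the degree sequence problem of [6] is $\exp(n^{\Omega(1)})$.

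► **Theorem 16.** *Reconstructing $n$-vertex cographs requires $\exp(\Omega(\sqrt n))$ traces.*

**Proof.** Write $\sqcup$ for disjoint union and $\vee$ for join. Both operations preserve cographs. Given non-isomorphic cographs $A,B$ with equally many vertices, put
$$A'=(A\vee A)\sqcup(B\vee B),\qquad B'=(A\vee B)\sqcup(A\vee B).$$
The two components of $B'$ are isomorphic and those of $A'$ are not, so $A'\not\cong B'$.

Extend both operations bilinearly to signed measures on graphs. Let $\mu$ and $\mu+\delta$ be the trace distributions of $A$ and $B$. The difference between those of $A'$ and $B'$ is
$$\bigl((\mu\vee\mu)\sqcup(\delta\vee\delta)\bigr)-\bigl((\mu\vee\delta)\sqcup(\mu\vee\delta)\bigr),$$
which has $\ell_1$-norm at most $2\|\delta\|_1^2$.

Start from $K_{a,a}$ and $K_{a-1,a+1}$, where the constant $a$ is large enough that $\|\delta\|_1\le1/4$. After $i$ steps, there are $2a\cdot4^i$ vertices and the distance is at most $2^{-2^i}$. Pad with isolated vertices. ◀

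## 5 Reconstruction of Cographs

► **Theorem 17.** *Let $c=10^{-6}$. Every $n$-vertex cograph is determined by its $O(n^{1-c})$-deck and can be reconstructed from $\exp(O(n^{1-c}))$ traces.*

► **Corollary 18.** *If $H$ is an induced subgraph of $P_4$, then graphs with no induced $H$ can be reconstructed from $\exp(O(n^{1-c}))$ traces. For every other $H$, they require $\exp(\Omega(n))$ traces.*

**Proof.** In the first case, the graphs are cographs. For the second, suppose that $H$ and its complement are both disjoint unions of paths. Counting edges shows that $H$ has at most four vertices, and inspection shows that it is an induced subgraph of $P_4$. So for any other $H$, the class contains every $tP_t$ or the complement of every $tP_t$. Apply Lemma 12. ◀

### 5.1 Discussion of Challenges

Every cograph has a unique *cotree* [4]. Its leaves are the vertices, and each internal node has at least two children and is labeled *union* or *join*. The labels alternate along each branch. Two vertices are adjacent exactly when their lowest common ancestor is a join node. We identify a node $x$ with its set of leaves, call $|x|$ its size, and write $\langle u,v\rangle$ for the smallest node containing $u$ and $v$.

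There are two difficulties. First, the type of a tuple does not reveal its position in the cotree. We fix this once, at the start, at a polynomial loss.

Second, the cotree can have unbounded depth, so we cannot lose a constant factor per level as in Section 3. We process a long path of the cotree in one step, and group the subtrees hanging from it by size, as in Lindell's tree canonization [12]. Lemma 4(2), which has no leading constant, then handles each group.

### 5.2 Reading the Cotree

Borwein, Erdélyi and Kós [1] proved the following. A polynomial $\sum_{i\le m}a_ix^i$ with $|a_i|\le1$ and $a_0\ne0$ has a zero of order $O(\sqrt{m(1-\log|a_0|)})$ at $1$. Apply this to the difference of two integer sequences, after scaling it and dividing by its lowest power of $x$, to obtain the next lemma.

► **Lemma 19.** *Nonnegative integers $c_0,\dots,c_m$ with sum at most $B\ge2$ are determined by the moments $\sum_ic_ii^j$ for $0\le j\le O(\sqrt{m\log B})$.*

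The *tree type* of a tuple in a cograph is its type together with all relations $v\in\langle u,u'\rangle$ among its entries. Define *tree statistics* as in Definition 1, using tree types. Lemmas 3 and 5 apply to them unchanged. The next argument is a form of approximate inclusion–exclusion [13].

► **Lemma 20.** *For $1\le k\le n$, the $O(\sqrt{nk\log n})$-deck of an $n$-vertex cograph determines its tree statistics of order $k$.*

**Proof.** Let $u,u'$ be adjacent, so that $x=\langle u,u'\rangle$ is a join node. We claim that $v\notin x$ exactly when some vertex $z$ is adjacent to neither $u$ nor $u'$, and is equal or adjacent to $v$.

Every vertex of $x$ is adjacent to $u$ or $u'$. So such a $z$ lies outside $x$ and has no neighbor in $x$, which gives $v\notin x$. Conversely, let $v\notin x$. If $v$ is not adjacent to $u$, take $z=v$. Otherwise $\langle u,v\rangle$ is a join node above the parent of $x$, and we take $z$ in that parent but outside $x$. This proves the claim. Distinct non-adjacent $u,u'$ are handled by complementation, and $u=u'$ is trivial.

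Hence the tree type of a tuple $U$ is determined by the set $T(U)$ of types of its one-vertex extensions.

Fix a length $j\le k$ and a set $T$ of types. Let $b(U)\in\{0,\dots,n\}$ count the extensions of $U$ whose type is not in $T$. The moment $\sum_Ub(U)^i$, taken over tuples of length $j$, is an ordinary statistic of order $j+i$. By Lemma 19 with $B=n^k$, the deck determines the number of tuples with $b(U)=0$, that is, with $T(U)\subseteq T$. Möbius inversion gives the number with $T(U)=T$. ◀

For distinct $u,z$, let $y=\langle u,z\rangle$. The child of $y$ containing $u$ is $x=\{v:z\notin\langle u,v\rangle\}$. Each child–parent pair $(x,y)$ arises from $|x|(|y|-|x|)$ pairs $(u,z)$. Also, tuples in $x$ have the same tree type in $G[x]$ as in $G$. So for every polynomial $Q$ and every tree statistic $g$ of order $k$, the function

$$G\mapsto\sum_{x\text{ a child of }y}|x|\,(|y|-|x|)\;Q(|x|,|y|)\;g(G[x])\tag{3}$$

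is a tree statistic of order $k+\deg Q+2$. We may also restrict the sum to parents with a given label, which is read from the adjacency of $u$ and $z$.

Fix $m\ge4$, and consider cographs with at most $m$ vertices. A node is *small* if its size is at most $\sqrt m$, and *large* otherwise. The *profile* of a cograph records, for each parent size $b$ and each parent label:

- the number of children of each size;
- the number of small children of each isomorphism type.

► **Lemma 21.** *The tree statistics of order $O(m^{0.8})$ determine the profile.*

**Proof.** Fix a parent label. Let $g$ be either $1$ or the number of induced copies of a graph $A$ with at most $\sqrt m$ vertices. Let $c_{a,b}$ be the sum of $a(b-a)g(G[x])$ over the nodes $x$ of size $a$ whose parent has size $b$ and the fixed label. By (3), the moment $\sum c_{a,b}a^ib^j$ is a tree statistic of order $\sqrt m+i+j+2$.

For each $j=O(\sqrt{m\log m})$, the numbers $\sum_bc_{a,b}b^j$ have sum at most $m^{\sqrt m+j+2}$. Lemma 19 recovers them from the moments with $i=O(m^{0.8})$.

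Now fix $a$, taking $a=|V(A)|$ when $g$ counts copies of $A$. Then $\sum_bc_{a,b}\le m^2$, and a second application of Lemma 19 recovers every $c_{a,b}$. Dividing by $a(b-a)$ gives the required counts. ◀

A node $x$ with parent $y$ is a *cut node* if both $|x|$ and $|y|-|x|$ exceed $\sqrt m$.

► **Lemma 22.** *Fix a family of at most $r$ cographs, integers $a,b$ with $a,b-a>\sqrt m$, and a tree statistic $g$ of order $k$. The sum of $g(G[x])$ over the nodes $x$ of size $a$ whose parent has size $b$ agrees on the family with a tree statistic of order $k+O(r\sqrt m)$.*

**Proof.** We first show that each cograph has at most $3\sqrt m$ cut nodes. The large nodes form a tree with at most $\sqrt m$ leaves, so at most $2\sqrt m$ of them have a large sibling. For the other cut nodes, the sets $y\setminus x$ are disjoint and have size greater than $\sqrt m$.

Let $Q(s,t)$ be the product of $(s-i)(t-s-i)$ over the integers $1\le i\le\sqrt m$. For each pair $(|x|,|y|)\ne(a,b)$ arising from a cut node in the family, multiply by a linear factor that vanishes at that pair but not at $(a,b)$. Scale so that $a(b-a)Q(a,b)=1$, and apply (3). ◀

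### 5.3 The Recursion: Proof of Theorem 17

► **Proposition 23.** *There is an absolute constant $K$ such that the tree statistics of order $K\sqrt r\,m^{1-\beta}$ interpolate every family of at most $r$ cographs with exactly $m$ vertices each.*

**Proof.** Let $K_i\ge1$ be the least constant that works for all $m\le2^i$. Order $m$ always suffices, so $K_i$ is finite. We show that $K_{i+1}\le K_i+O(2^{-i/10})$ for $i\ge2$, which proves the proposition.

Let $2^i<m\le2^{i+1}$. We may assume $r<m^{2\beta}$, since otherwise $m\le\sqrt r\,m^{1-\beta}$. By Lemma 3, it suffices to isolate one member of the family.

*The spine.* In each cograph, let $x_0$ be the smallest cut node of size greater than $m/2$, or the root if there is none. The *spine* runs from the root to $x_0$. It then continues downward for as long as the current node has a large child that is not a cut node. Such a child is the only large child of its parent.

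A *branch* is a large node off the spine whose parent is on the spine. Every branch is a cut node of size at most $m/2$. Above $x_0$, this holds because the spine child has size greater than $m/2$. From $x_0$ downward, branches occur only at the last spine node, and the choice of $x_0$ bounds their sizes.

A *slot* is the set of all branches with a given parent and a given size. The *shape* of a cograph records the sizes and labels of the spine nodes, the isomorphism types of their small children, and the number of branches in each slot.

Each spine node from the root to $x_0$ is the only node of its size in $G$. Each spine node from $x_0$ downward is the only node of its size in $G[x_0]$. Hence the profiles of $G$ and $G[x_0]$, both with threshold $\sqrt m$, determine the shape.

*Making the shapes equal.* Let $k_1=Cm^{0.8}$ for a large absolute constant $C$. While some tree statistic $g$ of order $k_1$ is not constant on the family, subtract one of its values and discard the members on which the result vanishes. The product of these factors has order at most $rk_1$. It is nonzero exactly on a nonempty subfamily on which all tree statistics of order $k_1$ are constant.

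On this subfamily, Lemma 21 shows that the profiles of the graphs $G$ agree. These profiles determine the sizes of $x_0$ and its parent. Since $r\sqrt m\le m^{0.8}$, Lemmas 22 and 21 show that the profiles of the graphs $G[x_0]$ also agree. So all remaining members have the same shape.

*Separating the slots.* Let slot $j$ contain $d_j$ branches of size $m_j$. Then $m_j\le2^i$ and $\sum d_jm_j\le m$. A remaining member is determined by the multisets of isomorphism types in its slots.

For a tree statistic $g$, the sum of $g(G[x])$ over a slot can be computed with additional order $O(r\sqrt m)$. For a slot above $x_0$, apply Lemma 22 once. For a slot at the last spine node, apply it inside $G[x_0]$, and then again to select $x_0$ if it is not the root.

Process the slots in turn. Suppose that slot $j$ holds $r_j\ge2$ different multisets in the current subfamily. By induction, tree statistics of order $K_im_j^{1-\beta}\sqrt W$ interpolate any $W$ isomorphism types in this slot. Regard these types as pieces of size one. Lemmas 4(2), 5 and 3 then give the indicator of any chosen multiset, with order
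$$K_i(d_jm_j)^{1-\beta}\sqrt{r_j}+O(r_jr\sqrt m).$$
Choose the least frequent multiset. This divides the size of the subfamily by at least $r_j$.

At the end, one member remains and $\prod r_j\le r$. Here and below, $j$ ranges over the slots with $r_j\ge2$. A sum of numbers that are each at least $2$ is at most their product. So $\sum r_j\le r$, and Hölder's inequality gives
$$\sum_j(d_jm_j)^{1-\beta}\sqrt{r_j}\le m^{1-\beta}\Bigl(\sum_jr_j^{1/(2\beta)}\Bigr)^{\beta}\le m^{1-\beta}\sqrt r.$$
The product of all the factors therefore isolates one member and has order
$$K_i\sqrt r\,m^{1-\beta}+O(rm^{0.8}+r^2\sqrt m)\le\bigl(K_i+O(m^{-1/10})\bigr)\sqrt r\,m^{1-\beta}.\qquad◀$$

**Proof of Theorem 17.** A graph with the same $4$-deck as a cograph is itself a cograph. By Proposition 23 with $r=2$, two non-isomorphic $n$-vertex cographs differ in a tree statistic of order $O(n^{1-\beta})$. By Lemma 20, they differ in their $O(n^{1-\beta/2}\sqrt{\log n})$-decks. Since $c<\beta/2$, Lemma 2 completes the proof. ◀

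## 6 Conclusion and Open Problems

We determined when the exponential lower bound of [15] can be avoided in three kinds of classes: edge-stable hereditary classes, subgraph-closed classes, and classes defined by one forbidden induced subgraph. For the first two kinds, the required deck size is either $O(\sqrt n)$ or $\Omega(n)$, with nothing in between.

**Some Open Questions.** We have not classified all hereditary classes. Cographs show that bounded shrub-depth is no longer necessary once large half-graphs are allowed, and we do not know the right criterion there.

Our exponents are also not known to be tight. For bounded shrub-depth, the worst-case exponent of $n$ in the logarithm of the sample complexity lies between $1/10$ and $1/2$. For cographs it lies between $1/2$ and $1-c$, and we made no attempt to optimize $c$. Finally, the constants in Theorem 7 come from well-quasi-ordering. Explicit bounds would show how quickly the depth may grow with $n$ before exponentially many traces become necessary.

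## References

1. P. Borwein, T. Erdélyi, and G. Kós. Littlewood-type problems on $[0,1]$. *Proceedings of the London Mathematical Society*, 79:22–46, 1999.
2. A. Bouland, A. Dawar, and E. Kopczyński. On tractable parameterizations of graph isomorphism. In *IPEC*, 2012.
3. A. Burudgunte, P. Valiant, and H. Wang. Quasipolynomial trace reconstruction. arXiv:2607.04073, 2026.
4. D. G. Corneil, H. Lerchs, and L. Stewart Burlingham. Complement reducible graphs. *Discrete Applied Mathematics*, 3:163–174, 1981.
5. F. Galvin, I. Rival, and B. Sands. A Ramsey-type theorem for traceable graphs. *Journal of Combinatorial Theory, Series B*, 33:7–16, 1982.
6. V. Gandikota, A. Grootveld, and H. Yang. Degree sequence reconstruction from subgraph traces. arXiv:2609.09397, 2026.
7. R. Ganian, P. Hliněný, J. Nešetřil, J. Obdržálek, and P. Ossona de Mendez. Shrub-depth: Capturing height of dense graphs. *Logical Methods in Computer Science*, 15(1), 2019.
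8. C. Groenland, T. Johnston, A. Scott, and J. Tan. Reconstruction from smaller cards. arXiv:2103.13359.
9. P. J. Kelly. A congruence theorem for trees. *Pacific Journal of Mathematics*, 7:961–968, 1957.
10. A. V. Kostochka and D. B. West. On reconstruction of graphs from the multiset of subgraphs obtained by deleting $\ell$ vertices. *IEEE Transactions on Information Theory*, 67:3278–3286, 2021.
11. I. Krasikov and Y. Roditty. On a reconstruction problem for sequences. *Journal of Combinatorial Theory, Series A*, 77:344–348, 1997.
12. S. Lindell. A logspace algorithm for tree canonization. In *STOC*, 1992.
13. N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10:349–365, 1990.
14. N. Mählmann. Forbidden induced subgraphs for bounded shrub-depth and the expressive power of MSO. In *ICALP*, 2025.
15. A. McGregor and R. Sengupta. Graph reconstruction from random subgraphs. In *ICALP*, pages 96:1–96:18, 2022.
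16. V. Nýdl. Finite undirected graphs which are not reconstructible from their large cardinality subgraphs. *Discrete Mathematics*, 108:373–377, 1992.
17. P. Ohlmann, M. Pilipczuk, W. Przybyszewski, and S. Toruńczyk. Canonical decompositions in monadically stable and bounded shrubdepth graph classes. In *ICALP*, 2023.
18. H. Spinoza and D. B. West. Reconstruction from the deck of $k$-vertex induced subgraphs. *Journal of Graph Theory*, 90:497–522, 2019.
19. A. Wigderson and A. Yehudayoff. Population recovery and partial identification. In *FOCS*, 2012.
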